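# On robust lot sizing problems with uncertain storage deterioration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coniglio, Koster, and Spiekermann proved that single item lot sizing with a production plan fixed in advance, uncertain demands, and known proportional storage losses reduces to its deterministic version. We drop the assumption that the losses are known. The conservation factors may vary, independently of the demands, in any set with a least and a greatest element, such as a box. For nonnegative storage costs and any demand set admitting polynomial time linear optimization, we give an exact deterministic reformulation. It is the known one when the losses are certain, and it is an ordinary lot sizing instance when the storage is uncapacitated. With storage capacities, uncertain losses make a polynomially solvable case $\mathcal{NP}$-hard. For separable, nonnegative, nondecreasing concave production costs, we then give a fully polynomial scheme that allows for lower and upper bounds on both storage and production. It meets the storage bounds exactly in every scenario, and it loses a factor $1+\varepsilon$ in the cost and in the production bounds. Unless $\mathcal P=\mathcal{NP}$, neither factor and neither extreme element can be dispensed with in such a scheme.

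## 1 Introduction

Lot Sizing (LS) asks when and how much to produce so as to serve the demands of a finite horizon at minimum cost. When the product is heat or power, part of the stock is lost in every period. Coniglio, Koster, and Spiekermann [CKS16, Theorem 1] showed that uncertain demands add no difficulty to this problem: after a change of the demands and of the storage upper bounds, the deterministic problem has the same feasible and optimal production plans as the robust one.

Their theorem needs the exact loss rate of each period. In a heat tank, this rate depends on operating conditions that are unknown at planning time. An error in the rate also differs in kind from an error in the demand. It is multiplied by the stock, so its effect depends on the plan and cannot, in general, be absorbed by a fixed safety margin.

We extend the theorem to conservation factors that range, independently of the demands, over a set with a least and a greatest element. Storage costs are assumed to be nonnegative. Our results are as follows.

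1. The robust problem has an exact deterministic reformulation, for any production cost function (Theorem 1). It contains the result of [CKS16] as a special case. Without storage upper bounds, it is again a plain lot sizing instance, a conclusion for which a least element is necessary (Proposition 1).
2. For separable, nonnegative, concave production costs, the model with all four types of bounds admits a fully polynomial scheme. It satisfies the storage bounds exactly and needs a relative tolerance $\varepsilon$ on the lot sizes (Theorem 2).
3. Unless $\mathcal P=\mathcal{NP}$, such a scheme can be made exact neither in the cost nor in the lot sizes, and it does not exist if either extreme element is missing (Theorem 3).

Section 2 reviews related work. The three results are proved in Sections 3, 4, and 5. Section 6 applies them to cogeneration, and Section 7 lists what remains open.

## 2 Previous work

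### 2.1 Deterministic case

Without production bounds, lot sizing with concave costs is polynomially solvable in the presence of storage bounds [Lov73] or of losses [Hsu00]. Time dependent production capacities make it $\mathcal{NP}$-hard [FLK80], although Fully Polynomial Time Approximation Schemes (FPTASs) exist [HW01].

Our reformulation has one side constraint per period, of the same type as the cumulative emission constraints of Absi et al. [ADK+13]. For a single emission constraint and no production bounds, Retel Helmrich et al. [RJHW15] prove $\mathcal{NP}$-hardness and give an FPTAS. We have to handle all these side constraints together with minimum and maximum lot sizes.

Our scheme borrows two ideas. The first is to generate cumulative production levels forwards and backwards from cumulative demands. It is due to Kırca [Kir90] and was extended to lower production bounds by Mehiri, Absi, and Suzanne [MAS26]. Their grids are exact but can be exponentially large, whereas we round to polynomial size without violating a storage bound. The second is cost rounding for constrained shortest paths, as in Hassin [Has92].

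### 2.2 Uncertain case

Bertsimas and Thiele [BT06] reduce a $\Gamma$-robust model with backlogging to a deterministic one with modified demands. The reduction of [CKS16] covers storage bounds, known losses, and general demand sets. Its journal version [CKS18] adds affine production rules, still under demand uncertainty. Uncertain lead times are studied in [GKWZ26]. We know of no earlier extension of the reduction to uncertain losses. The comparison of trajectories in Lemma 1 is a standard argument for monotone systems, see, e.g., [AS03].

## 3 Robust lot sizing under demand and deterioration uncertainty

### 3.1 The problem

Let $T=\{1,\dots,n\}$. We are given an initial stock $u_0\ge0$, storage costs $c_t\ge 0$, and bounds $0\le \underline U_t\le \overline U_t\le\infty$ and $0\le \underline Q_t\le \overline Q_t\le\infty$. All finite data are rational. A *production plan* is a pair $(q,z)$ with $z\in\{0,1\}^n$, where $q_t=0$ if $z_t=0$ and $\underline Q_t\le q_t\le\overline Q_t$ if $z_t=1$. Its production cost is $f(q,z)$. The *classical* costs are $f(q,z)=\sum_t(a_tq_t+b_tz_t)$.

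For conservation factors $\alpha\in(0,1]^n$ and demands $d$, the stock follows $u_t=\alpha_tu_{t-1}+q_t-d_t$. With $P_{it}(\alpha):=\prod_{k=i+1}^t\alpha_k$, we have, for any $q\in\mathbb R^n$:

$$u_t(q,\alpha,d)=P_{0t}(\alpha)u_0+\sum_{i=1}^tP_{it}(\alpha)(q_i-d_i).\tag{1}$$

Let $A\subseteq(0,1]^n$ and $D\subseteq\mathbb R^n_{\ge0}$ be nonempty compact sets. The worst case storage cost is
$$H(q):=\max_{\alpha\in A,\,d\in D}\sum_{t\in T}c_tu_t(q,\alpha,d).$$
The robust problem with uncertain losses reads:

$$\begin{aligned}\text{(LS-ROBL)}\quad\min\quad&f(q,z)+H(q)\\ \text{s.t.}\quad&\underline U_t\le u_t(q,\alpha,d)\le\overline U_t\qquad\forall t\in T,\ \alpha\in A,\ d\in D\qquad(2)\\ &(q,z)\text{ is a production plan.}\end{aligned}$$

We denote its optimal value by OPT. The case $|A|=1$ is the problem LS-ROB2 of [CKS16], and the case $|A|=|D|=1$ is the deterministic problem LS-DET.

**Assumption 1.**

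(i) $A$ contains two given vectors $\alpha^-,\alpha^+$ such that $\alpha^-\le\alpha\le\alpha^+$ for all $\alpha\in A$.

(ii) The maximum of a rational linear function over $D$ can be computed exactly in polynomial time.

Part (i) holds for boxes. It also holds when a single, time invariant factor is only known to lie in an interval. We abbreviate $P^\pm_{it}:=P_{it}(\alpha^\pm)$.

**Lemma 1.** *For all $q,d,\tilde d\in\mathbb R^n$ and $\alpha,\beta\in(0,1]^n$:*

$$u_t(q,\beta,d)-u_t(q,\alpha,\tilde d)=\sum_{i=1}^tP_{it}(\beta)\Big[(\beta_i-\alpha_i)\,u_{i-1}(q,\alpha,\tilde d)+\tilde d_i-d_i\Big].\tag{3}$$

*In particular, if $\alpha\le\beta$ and $u_t(q,\alpha,d)\ge0$ for all $t$, then $u_t(q,\beta,d)\ge u_t(q,\alpha,d)$ for all $t$.*

*Proof.* The left-hand side $e_t$ satisfies $e_0=0$ and
$$e_t=\beta_te_{t-1}+(\beta_t-\alpha_t)u_{t-1}(q,\alpha,\tilde d)+\tilde d_t-d_t.$$
Unrolling the recursion gives (3). For the last claim, take $\tilde d=d$. $\square$

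### 3.2 Solving LS-ROBL as a deterministic problem

Let $M_0:=0$. For $t\in T$ and $0\le j<t$, define:

$$\begin{aligned}
M_t&:=\max_{d\in D}\sum_{i=1}^tP^-_{it}d_i, & d'_t&:=M_t-\alpha^-_tM_{t-1},\\
\kappa_{jt}&:=(\alpha^+_{j+1}-\alpha^-_{j+1})P^+_{j+1,t}, & c'_t&:=c_t+\sum_{s>t}\kappa_{ts}c_s,\\
E_t(d)&:=\kappa_{0t}u_0+\sum_{i=1}^tP^+_{it}(d'_i-d_i), & \Delta_t&:=\max_{d\in D}E_t(d).
\end{aligned}$$

Let also $C:=\max_{d\in D}\sum_tc_tE_t(d)$. With $v_0:=u_0$, consider:

$$\begin{aligned}
(\text{LS-DET}^+)\quad\min\quad&f(q,z)+\sum_{t\in T}c'_tv_t+C&&&&(4a)\\
\text{s.t.}\quad&\alpha^-_tv_{t-1}+q_t=v_t+d'_t&&\forall t\in T&&(4b)\\
&v_t\ge\underline U_t&&\forall t\in T&&(4c)\\
&v_t+\sum_{j=1}^{t-1}\kappa_{jt}v_j\le\overline U_t-\Delta_t&&\forall t\in T&&(4d)\\
&(q,z)\text{ is a production plan.}
\end{aligned}$$

**Theorem 1.** *Under Assumption 1, LS-DET$^+$ can be built in polynomial time, and $d'$, $\kappa$, $c'$, and $C$ are nonnegative. A vector $q\in\mathbb R^n$ satisfies (2) if and only if the vector $v$ defined by (4b) satisfies (4c) and (4d). In that case, $H(q)=\sum_tc'_tv_t+C$. Thus, for every $f$, the two problems have the same feasible production plans and assign the same cost to each of them.*

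*Proof.* The construction takes $2n+1$ linear optimizations over $D$. Clearly $\kappa,c'\ge0$. Evaluating the sum that defines $M_t$ at a maximizer for $M_{t-1}$ gives $d'_t\ge0$.

By (4b), $v_t=u_t(q,\alpha^-,d')$. The sum $\sum_{i\le t}P^-_{it}d'_i$ telescopes to $M_t$, so (1) yields:

$$v_t=\min_{d\in D}u_t(q,\alpha^-,d).\tag{5}$$

As $\alpha^-\in A$, Constraints (4c) are necessary for (2).

Suppose now that $v\ge0$, as is the case under (4c). By (5) and two applications of Lemma 1:

$$0\le v_t\le u_t(q,\alpha^-,d)\le u_t(q,\alpha,d)\le u_t(q,\alpha^+,d)\qquad\forall \alpha\in A,\ d\in D.\tag{6}$$

Hence (4c) implies all the lower bounds in (2), and only $\alpha^+$ matters for the upper bounds and for $H$. Equation (3), with $\beta=\alpha^+$, $\alpha=\alpha^-$, and $\tilde d=d'$, reads:

$$u_t(q,\alpha^+,d)=v_t+\sum_{j=1}^{t-1}\kappa_{jt}v_j+E_t(d).\tag{7}$$

Maximizing (7) over $D$ shows that the upper bounds in (2) are equivalent to (4d). Multiplying (7) by $c_t$, summing over $t$, and then maximizing gives $H(q)=\sum_tc'_tv_t+C$.

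Finally, choose $q\in\mathbb R^n$ such that $v_t=0$ for all $t\in T$. Then (6) and (7) give $E_t(d)\ge0$. Since $E_t$ does not depend on $q$, we obtain $C\ge0$. $\square$

The coefficient $\kappa_{jt}$ has a simple meaning. Each unit kept in stock at the end of period $j$ widens the range of possible stock levels at time $t$ by $\kappa_{jt}$, and room must be reserved for this range.

If $\alpha^-=\alpha^+$, then $\kappa=0$, $c'=c$, and $d'$ and $\Delta$ are the vectors of [CKS16, Theorem 1]. The conclusion of that theorem also survives uncertain losses in the following case.

**Corollary 1.** *Under Assumption 1, if $\overline U_t=\infty$ for all $t$, then LS-ROBL reduces in polynomial time to an instance of LS-DET with the same function $f$ and the same feasible and optimal production plans. That instance has factors $\alpha^-$, demands $d'$, and storage costs $c'$.*

*Proof.* Constraints (4d) are void. $\square$

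### 3.3 The need for a least element

Corollary 1 cannot be extended to sets without a least element. In the next statement $u_0=0$, so that $\alpha_1$ plays no role.

**Proposition 1.** *Let $n\ge 2$, $u_0=0$, $D=\{\mathbf 1\}$, $\underline U=\underline Q=0$, and $\overline U=\overline Q=\infty$. Suppose that LS-ROBL has the same feasible vectors $q$ as some instance of LS-DET without production bounds. Then there is an $\alpha^\circ\in A$ with $\alpha^\circ_t\le\alpha_t$ for all $\alpha\in A$ and $t\ge2$.*

*Proof.* Write $q=\mathbf 1+y$, and let $s_t(y,\alpha):=\sum_{i\le t}P_{it}(\alpha)y_i$ and $K(\alpha):=\{y:s_t(y,\alpha)\ge0\ \forall t\}$. Near $y=0$, the robust feasible set coincides with the cone $K:=\bigcap_{\alpha\in A}K(\alpha)$. This cone contains the nonnegative orthant and contains no line.

Let $\alpha'$ be the factors of the deterministic instance. Near $y=0$, its feasible set is described by the storage bounds that are tight at $y=0$. No upper bound is tight, since $K$ contains the orthant. All $n$ lower bounds are tight, since $K$ contains no line. Thus $K=K(\alpha')$.

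For $t\ge2$, the vector with $y_{t-1}=1$, $y_t=-\alpha'_t$, and zeros elsewhere lies in $K(\alpha')$. Hence $\alpha_t-\alpha'_t=s_t(y,\alpha)\ge0$ for all $\alpha\in A$.

Assume that no $\alpha\in A$ agrees with $\alpha'$ in all the coordinates $t\ge2$. By compactness,
$$\theta:=\min_{\alpha\in A}\sum_{i=2}^nP_{in}(\alpha)(\alpha_i-\alpha'_i)>0.$$
Choose $y$ with $s_t(y,\alpha')=1$ for $t<n$ and $s_n(y,\alpha')=-\theta$. By (3), $s_t(y,\alpha)\ge0$ for all $t\in T$ and $\alpha\in A$. So $y\in K\setminus K(\alpha')$, which is impossible. $\square$

## 4 Solving LS-ROBL with storage and production bounds

With all bounds in place, even the feasibility of LS-DET is $\mathcal{NP}$-hard: fixed lot sizes, no losses, one final demand, and $\overline U_n=0$ encode Subset Sum. Some constraint must therefore be relaxed. We keep the robust storage bounds intact and allow a small relative deviation in the lot sizes.

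**Assumption 2.** We have $f(q,z)=\sum_tf_t(q_t,z_t)$. Each $f_t$ is nonnegative and can be evaluated exactly in polynomial time, and $f_t(\cdot,1)$ is concave on $[\underline Q_t,\overline Q_t]$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1]$. In time polynomial in the input size and in $1/\varepsilon$, one can either establish that LS-ROBL is infeasible or find a production plan $(p,z)$ and a vector $q$ such that:*

*(i) $p_t/(1+\varepsilon)\le q_t\le(1+\varepsilon)p_t$ for all $t\in T$;*

*(ii) $q$ satisfies (2) exactly;*

*(iii) $f(p,z)+H(q)\le(1+\varepsilon)\,\mathrm{OPT}$.*

*If $\alpha^-=\alpha^+$, the factor $1+\varepsilon$ in (iii) can be omitted.*

Rounding the cumulative production directly would not give (i), as the rounding error of a large lot can exceed a small lot altogether. We instead round two auxiliary sequences, one running forwards and one backwards. Together, they certify that a suitable $q$ exists.

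We may assume that $1/\varepsilon$ is an integer. Let $\delta:=\varepsilon/(2n+2)$ and $\lambda:=(1+\delta)^{n+1}$. Note that $\lambda\le e^{\varepsilon/2}\le1+\varepsilon$.

### 4.1 Candidate lots

**Lemma 2.** *One can compute in polynomial time lists $S_t$ of pairs $(p_t,z_t)$, each obeying the production bounds of period $t$, with the following property. If LS-ROBL is feasible, there are an optimal plan $(q^*,z^*)$ and pairs $(p_t,z^*_t)\in S_t$ such that:*

$$q^*_t/(1+\delta)\le p_t\le(1+\delta)q^*_t,\qquad f_t(p_t,z^*_t)\le f_t(q^*_t,z^*_t)\qquad\forall t\in T.\tag{8}$$

*Proof.* Fix $z$. By Theorem 1, the feasible vectors $q$ form a polyhedron in $\mathbb R^n_{\ge0}$ with a description of polynomial size. The objective is concave and nonnegative on it. It is therefore nondecreasing along every ray in the polyhedron, and it attains its minimum at a vertex. By Cramer's rule, we can compute a polynomially bounded $N$, independent of $z$, such that all nonzero coordinates of vertices lie in $[2^{-N},2^N]$. Let $(q^*,z^*)$ be an optimal plan with $q^*$ a vertex.

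Take a geometric progression of ratio $1+\delta$ from $2^{-N}$ to its first term that is at least $2^N$. Let $S_t$ consist of $(0,0)$ and of the pairs $(p,1)$ where $p\in[\underline Q_t,\overline Q_t]$ is a term of the progression or a finite production bound of period $t$.

If $q^*_t=0$, then $(0,z_t^*)\in S_t$. Otherwise, $q_t^*$ lies between two listed values whose ratio is at most $1+\delta$. By concavity, one of them costs no more than $q^*_t$. $\square$

### 4.2 Certificates

Let $\pi_t:=P^-_{0t}$, and let $X_t:=\sum_{i\le t}q_i/\pi_i$ be the scaled cumulative production, with $X_0=0$. Then $v_t=V_t(X_t)$ for the increasing function
$$V_t(X):=\pi_t(u_0+X)-M_t.$$
Constraint (4c) becomes $X_t\ge\ell_t$, where $\ell_t:=(\underline U_t+M_t)/\pi_t-u_0$. We set $\ell_0:=0$.

Let $\sigma$ and $\tau$ be the smallest and the largest positive value of $p_t/\pi_t$ over all lists, or $1$ if there is none. Let $R$ consist of $0$ and of a geometric progression of ratio $1+\delta$ from $\sigma/\lambda$ to its first term that is at least $n\lambda\tau$. Rounding a number in $\{0\}\cup[\sigma/\lambda,n\lambda\tau]$ up or down to $R$ changes it by a factor of at most $1+\delta$. Define
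$$G:=\{\ell_s\pm r:\ 0\le s\le n,\ r\in R\}.$$
The cardinality of $G$ and the encoding lengths of its elements are polynomial in the input size and in $1/\varepsilon$.

A *certificate* consists of pairs $(p_t,z_t)\in S_t$ and numbers $F_t,B_t\in G$, for $t\in T$, such that, with $F_0=B_0=0$ and $y_t:=p_t/\pi_t$:

$$F_t\ge\ell_t,\quad B_t\ge\ell_t,\quad F_t\ge F_{t-1}+y_t/\lambda,\quad B_{t-1}\ge B_t-\lambda y_t\qquad\forall t\in T.\tag{9}$$

Its *envelope* is $Y_t:=\max\{F_t,B_t\}$.

**Lemma 3.** *From a certificate, one can compute in polynomial time a vector $q$ with $p_t/\lambda\le q_t\le\lambda p_t$ and $\ell_t\le X_t\le Y_t$ for all $t\in T$.*

*Proof.* For $s,t\in\{0,\dots,n\}$, let
$$h_s(t):=\begin{cases}\ell_s+\lambda^{-1}\sum_{s<i\le t}y_i&\text{if }s\le t,\\ \ell_s-\lambda\sum_{t<i\le s}y_i&\text{if }s>t,\end{cases}$$
and set $X_t:=\max_sh_s(t)$. Summing the inequalities in (9) gives $h_s(t)\le F_t$ for $s\le t$ and $h_s(t)\le B_t$ for $s>t$. As $h_t(t)=\ell_t$, we obtain $\ell_t\le X_t\le \max\{F_t,B_t\}$. In particular, $X_0=0$.

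For every $s$, the increment $h_s(t)-h_s(t-1)$ lies in $[y_t/\lambda,\lambda y_t]$. The same is then true of $X_t-X_{t-1}$. It remains to set $q_t:=\pi_t(X_t-X_{t-1})$. $\square$

**Lemma 4.** *Let $(q^*,z^*)$ and $p$ be as in Lemma 2, and let $X^*$ be the scaled cumulative production of $q^*$. Then $(p,z^*)$ extends to a certificate with $Y_t\le X^*_t$ for all $t\in T$.*

*Proof.* By feasibility, $X^*_s\ge\ell_s$ for $0\le s\le n$.

*Forward sequence.* We maintain $F_t=\ell_s+r$, with $s\le t$, $r\in R$, and
$$r\le(1+\delta)^{t-s}\lambda^{-1}\sum_{s<i\le t}y_i.\tag{10}$$
At $t=0$, we take $s=r=0$. To pass from $t-1$ to $t$, round $r+y_t/\lambda$ up to $r'\in R$. By (10), the number being rounded is zero or lies in $[\sigma/\lambda,n\tau]$. If $\ell_s+r'\ge\ell_t$, continue with $(s,r')$. Otherwise, continue with $(t,0)$.

In both cases (10) is preserved, and $F_t=\max\{\ell_t,\ell_s+r'\}$ satisfies its two inequalities in (9). For the pair $(s,r)$ held at time $t$, (8) and (10) give $r\le X^*_t-X^*_s$, because $\lambda=(1+\delta)^{n+1}$. Hence
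$$F_t\le\ell_s+X^*_t-X^*_s\le X^*_t.$$

*Backward sequence.* We maintain $B_t=\ell_s-r$, with $s\ge t$, $r\in R$, and
$$(1+\delta)^{-(s-t)}\lambda\sum_{t<i\le s}y_i\le r\le\lambda\sum_{t<i\le s}y_i.\tag{11}$$
At $t=n$, we take $s=n$ and $r=0$. To pass from $t$ to $t-1$, round $r+\lambda y_t$ down to $r'\in R$. By (11), the number being rounded is zero or lies in $[\sigma/\lambda,n\lambda\tau]$. If $\ell_s-r'\ge\ell_{t-1}$, continue with $(s,r')$. Otherwise, continue with $(t-1,0)$.

In both cases (11) is preserved, and $B_{t-1}=\max\{\ell_{t-1},\ell_s-r'\}\ge B_t-\lambda y_t$. For the pair $(s,r)$ held at time $t$, (8) and (11) give $r\ge X^*_s-X^*_t$. Hence
$$B_t\le\ell_s-X_s^*+X_t^*\le X^*_t.$$
At $t=0$, this yields $0=\ell_0\le B_0\le X^*_0=0$, as required. $\square$

### 4.3 The algorithm

*Proof of Theorem 2.* For a certificate, let $g_t:=\sum_{j=1}^{t-1}\kappa_{jt}V_j(Y_j)$. Call the certificate *admissible* if
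$$V_t(Y_t)+g_t\le\overline U_t-\Delta_t\qquad\forall t\in T.\tag{12}$$
Define its cost as $\sum_t\big(f_t(p_t,z_t)+c'_tV_t(Y_t)\big)$. Every term is nonnegative, as $V_t(Y_t)\ge\underline U_t\ge0$.

Since $\kappa,c'\ge0$, both the cost and the left-hand sides of (12) are nondecreasing in $Y$. By Theorem 1, this has two consequences.

- If LS-ROBL is feasible, the certificate of Lemma 4 is admissible and costs at most $\mathrm{OPT}-C$.
- From an admissible certificate of cost $\omega$, Lemma 3 yields a vector $q$ that satisfies (i), (ii), and $f(p,z)+H(q)\le\omega+C$.

As $C\ge0$, it suffices to find an admissible certificate whose cost is within a factor $1+\varepsilon$ of the minimum $\omega^*$, or to show that none exists.

Certificates correspond to the paths from $(0,0,0)$ to the last layer of a graph of polynomial size. Its nodes are the triples $(t,F_t,B_t)$. Its arcs are labeled by pairs in $S_t$, obey (9), and carry the cost of period $t$. Along a path, $g_1=0$ and
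$$g_{t+1}=\alpha^+_{t+1}g_t+(\alpha^+_{t+1}-\alpha^-_{t+1})V_t(Y_t).$$
So, of two paths that reach the same node and satisfy (12) up to time $t$, the one with the smaller $g_t$ admits every continuation that the other admits.

We try each arc cost $W$ as a guess for the largest arc cost on a cheapest admissible path. We delete the arcs that cost more than $W$ and replace each remaining cost $w$ by $\lfloor nw/(\varepsilon W)\rfloor$, or by $0$ if $W=0$. We then proceed layer by layer. For each node and each rounded total in $\{0,\dots,n^2/\varepsilon\}$, we keep a path with the smallest $g_t$ among those that satisfy (12) so far. The values $g_t$ are computed exactly. Each is a sum of at most $n$ numbers of polynomial length.

For the correct guess, an admissible path of least rounded cost has true cost at most $\omega^*+\varepsilon W\le(1+\varepsilon)\omega^*$. We return the cheapest path found over all guesses. If none is found, LS-ROBL is infeasible.

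If $\alpha^-=\alpha^+$, then $g_t=0$ and (12) only removes nodes. A shortest path computation then finds $\omega^*$ exactly. $\square$

For nondecreasing costs, the guarantee carries over to the lots that are actually produced.

**Corollary 2.** *Suppose, in addition, that each $f_t(\cdot,1)$ is nonnegative, nondecreasing, and concave on $[0,\infty)$. Then $(q,z)$ satisfies (2), meets the production bounds up to a factor $1+\varepsilon$, and costs at most $(1+\varepsilon)^2\,\mathrm{OPT}$. Without production bounds, the algorithm is thus an FPTAS.*

*Proof.* If $z_t=0$, then $q_t=p_t=0$. Otherwise, $f_t(q_t,1)\le f_t((1+\varepsilon)p_t,1)\le(1+\varepsilon)f_t(p_t,1)$. $\square$

*Remark 1.* Theorem 1 is unaffected by further constraints on $(q,z)$. Theorem 2 extends to constraints on $z$ that are recognized by a given finite automaton, such as minimum up and down times. Indeed, Lemmas 2 and 4 leave $z^*$ unchanged, so it suffices to add the state of the automaton to the nodes.

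## 5 Complexity results

All the instances in this section have a single demand vector, $u_0=0$, $\underline U=\underline Q=c=0$, and classical costs with nonnegative coefficients. Unspecified demands and costs are zero, and unspecified upper bounds are infinite.

**Theorem 3.** *The following hold for LS-ROBL.*

*(a) It is $\mathcal{NP}$-hard for $A=[1/2,1]^n$, constant $\overline U$, setup costs only, and no production bounds.*

*(b) It is $\mathcal{NP}$-hard for a box $A$, constant $\overline U$, production upper bounds, and $f=\sum_tz_t$.*

*(c) For finite $A$ with a least element and no production bounds, it is $\mathcal{NP}$-hard to approximate within a factor $1.36$.*

*(d) For finite $A$ with a greatest element and no upper bounds at all, it is $\mathcal{NP}$-hard to approximate within any constant factor.*

*Proof.* (a) Take a Subset Sum instance with positive integers $s_1,\dots,s_k$, total $S$, and target $b\le S$. We write $s(J):=\sum_{j\in J}s_j$. Let $n=2k+2$ and $\overline U=2S+b$. For $j\le k$, period $2j$ has demand and setup cost $s_j$. Period $n$ has demand $S$ and setup cost $S+1$. By (3) and (6), a plan is feasible if and only if its stock $v$ under $\alpha^-$ satisfies
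$$v_t\ge0,\qquad v_t+\tfrac12\sum_{j<t}v_j\le2S+b\qquad\forall t\in T.$$

Consider a feasible plan of cost at most $S-b$, and let $J:=\{j\le k:z_{2j}=0\}$. Then $s(J)\ge b$ and $z_n=0$. Moreover, $v_{2j-1}\ge2s_j$ for $j\in J$, and $v_{n-1}\ge2S$. The constraint for $t=n-1$ gives $s(J)\le b$, so $s(J)=b$.

Conversely, let $s(J)=b$. Produce $2s_j$ in period $2j-1$ for $j\in J$, produce $s_j$ in period $2j$ for $j\notin J$, and produce $2S$ in period $n-1$. This plan is feasible and costs $S-b$.

(b) Given integers $s_1\ge\dots\ge s_m\ge0$, $k\ge1$, and $b\ge0$, it is $\mathcal{NP}$-complete to decide whether $s(J)=b$ for some $J$ with $|J|=k$. To see this, pad a Subset Sum instance with zeros.

Let $\mu:=1+\sum_is_i$ and $n:=m+1$. Put $w_i:=(\mu+s_i)/(\mu+2s_i)$ for $i\le m$ and $w_n:=1$, so that $1/2<w_1\le\dots\le w_n$. Set $\alpha^+=\mathbf 1$, $\alpha^-_1=1$, and $\alpha^-_{i+1}=w_i/w_{i+1}$. Set also $\overline Q_i=\mu+2s_i$ for $i\le m$, $\overline Q_n=0$, $d_n=k\mu+b$, and $\overline U=k\mu+2b$. A production plan is feasible if and only if
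$$\sum_iw_iq_i\ge k\mu+b,\qquad\sum_iq_i\le k\mu+2b.\tag{13}$$

If $|J|=k$ and $s(J)=b$, producing at capacity in the periods of $J$ satisfies (13). Conversely, let $J$ be the setup periods of a feasible plan, with $|J|\le k$. The first inequality forces $|J|=k$. With $r_i:=\overline Q_i-q_i\ge0$, the two inequalities give
$$\sum_{i\in J}w_ir_i\le s(J)-b\le\tfrac12\sum_{i\in J}r_i.$$
As $w_i>1/2$, we have $r_i=0$ for all $i\in J$, and $s(J)=b$.

(c) Take a graph on the vertices $1,\dots,k$, and let $n=2k$. Period $2j$ has demand $2^{k-j}$ and setup cost $1$, and $\overline U_n=3/4$. Let $\alpha^-$ be $1$ in odd periods and $1/2$ in even ones. For an edge $e$, obtain $\alpha^e$ from $\alpha^-$ by raising the entries $2j$, $j\in e$, to $3/4$. Let $A$ consist of $\alpha^-$ and of all the vectors $\alpha^e$. By Lemma 1, a plan is feasible if and only if its stock $v$ under $\alpha^-$ is nonnegative, $v_n\le 3/4$, and
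$$v_n+\tfrac14\sum_{j\in e}P_{2j,n}(\alpha^e)\,v_{2j-1}\le\tfrac34\qquad\text{for all edges }e.$$

Here $P_{2j,n}(\alpha^e)$ equals $2^{j-k}$ or $\frac32\,2^{j-k}$. If $z_{2j}=0$, then $v_{2j-1}\ge2^{k-j+1}$, so vertex $j$ contributes at least $1/2$. The setups in even periods therefore form a vertex cover.

Conversely, given a cover, serve $d_{2j}$ exactly from period $2j$ if $j$ is in the cover, and from period $2j-1$ otherwise. Then $v_n=0$, and each edge has at most one nonzero term, of value at most $3/4$. So OPT is the size of a minimum vertex cover, which is $\mathcal{NP}$-hard to approximate within $1.36$ [DS05].

(d) Take a Set Cover instance with sets $Z_1,\dots,Z_k$, where $k\ge2$. Let $n=k+1$, $\mu=k^2$, and $d_n=1$. For an element $e$ and $i\le k$, let $w^e_i:=\mu^{i-n}$ if $e\in Z_i$ and $w^e_i:=\mu^{i-n-1}$ otherwise. Let $w^e_n:=1$. Define $\alpha^e_1:=1$ and $\alpha^e_{i+1}:=w^e_i/w^e_{i+1}\le1$, and let $A$ consist of $\mathbf 1$ and of all the vectors $\alpha^e$. A plan is feasible if and only if $\sum_iw^e_iq_i\ge1$ for all $e$.

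Period $i\le k$ has setup cost $1$ and unit cost $\mu^{i-n}/k$. Period $n$ has setup cost $k$. A cover of size $s$ gives a plan of cost $s(1+1/k)\le 2s$, by producing $\mu^{n-i}$ for each of its sets $Z_i$.

Conversely, a feasible plan of cost less than $k$ has $z_n=0$. If its setups left an element uncovered, we would have $\sum_i\mu^{i-n}q_i\ge\mu$, and hence a cost of at least $k$. So its setups form a cover. For a plan of cost at least $k$, we take all the sets. Every feasible plan thus yields a cover no larger than its cost. The claim follows, as Set Cover is $\mathcal{NP}$-hard to approximate within any constant [RS97]. $\square$

Assume that $\mathcal P\ne\mathcal{NP}$. With classical costs and no production bounds, LS-DET is polynomially solvable: one removes the losses by dividing the quantities of period $t$ by $P_{0t}(\alpha)$ and applies [Lov73]. Part (a) therefore shows that Corollary 1 fails for finite $\overline U$. It also shows that the factor in Theorem 2(iii) is needed, since its instances have no production bounds and a cost that depends on $z$ alone.

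In part (b), the objective values are integers of at most $n$, so no fully polynomial scheme can avoid the tolerance in Theorem 2(i). Parts (c) and (d), combined with Corollary 2, show that both $\alpha^+$ and $\alpha^-$ are needed in Assumption 1.

## 6 Application to heat and power cogeneration

In [CKS16, Proposition 2], the planning problem of a cogeneration plant is reduced to lot sizing with $c=0$, constant finite bounds, a constant factor $\alpha$, and classical costs. The setup costs $b_t$ are fuel costs, which we take to be nonnegative. The unit costs $a_t$ may be negative, since power is sold. The authors point out that they know no specialized algorithm for this combination of losses and production bounds. Theorem 2 provides an approximate one, even when $\alpha$ is only known to lie in an interval.

Let $\Lambda:=\sum_t(|a_t|\overline Q+b_t)$.

**Proposition 2.** *Consider a feasible instance of this form, with $\alpha$ in a given closed subinterval of $(0,1]$ and $D$ as in Assumption 1(ii). In time polynomial in the input size and in $1/\varepsilon$, one can find a pair $(q,z)$ that respects the tank bounds in every scenario, meets the production bounds up to a factor $1+\varepsilon$, and costs at most $\mathrm{OPT}+2\varepsilon\Lambda$.*

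*Proof.* Add the constant $\max\{0,-a_t\}\overline Q$ to $f_t$. Assumption 2 then holds, and the shifted optimal value is at most $\Lambda$. In terms of the original costs, Theorem 2 gives $f(p,z)\le\mathrm{OPT}+\varepsilon\Lambda$. Since $|q_t-p_t|\le\varepsilon\overline Q$, passing from $p$ to $q$ adds at most $\varepsilon\Lambda$. $\square$

## 7 Concluding remarks

We have extended the reduction of [CKS16] to conservation factors that vary, independently of the demands, in a set with a least and a greatest element. The reformulation is exact, and it is an ordinary lot sizing problem when the storage is uncapacitated. For separable, nonnegative, concave costs, the general case admits a fully polynomial scheme that needs a tolerance on the lot sizes but none on the storage.

The degree of the running time is high, and we have not tested the scheme computationally. For classical costs and finite production bounds, LS-DET$^+$ is a mixed-integer linear program with as many variables and constraints as LS-DET, so it can also be passed to a solver. Our results do not cover adaptive production. They also leave open the approximability of $\Gamma$-robust losses, whose uncertainty sets have, in general, no least element.

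## References

- [ADK+13] N. Absi, S. Dauzère-Pérès, S. Kedad-Sidhoum, B. Penz, and C. Rapine. Lot sizing with carbon emission constraints. *European Journal of Operational Research*, 227(1):55–61, 2013.
- [AS03] D. Angeli and E. D. Sontag. Monotone control systems. *IEEE Transactions on Automatic Control*, 48(10):1684–1698, 2003.
- [BT06] D. Bertsimas and A. Thiele. A robust optimization approach to inventory theory. *Operations Research*, 54(1):150–168, 2006.
- [CKS16] S. Coniglio, A. M. C. A. Koster, and N. Spiekermann. On robust lot sizing problems with storage deterioration, with applications to heat and power cogeneration. In *Combinatorial Optimization (ISCO 2016)*, pages 26–37. Springer, 2016.
- [CKS18] S. Coniglio, A. M. C. A. Koster, and N. Spiekermann. Lot sizing with storage losses under demand uncertainty. *Journal of Combinatorial Optimization*, 36:763–788, 2018.
- [DS05] I. Dinur and S. Safra. On the hardness of approximating minimum vertex cover. *Annals of Mathematics*, 162(1):439–485, 2005.
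- [FLK80] M. Florian, J. K. Lenstra, and A. H. G. Rinnooy Kan. Deterministic production planning: Algorithms and complexity. *Management Science*, 26(7):669–679, 1980.
- [GKWZ26] R. Guillaume, A. Kasperski, S. Wróbel, and P. Zieliński. Single-item lot sizing problem under budgeted lead-time uncertainty. arXiv:2606.16423, 2026.
- [Has92] R. Hassin. Approximation schemes for the restricted shortest path problem. *Mathematics of Operations Research*, 17(1):36–42, 1992.
- [Hsu00] V. N. Hsu. Dynamic economic lot size model with perishable inventory. *Management Science*, 46(8):1159–1169, 2000.
- [HW01] C. P. M. van Hoesel and A. P. M. Wagelmans. Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. *Mathematics of Operations Research*, 26(2):339–357, 2001.
- [Kir90] Ö. Kırca. An efficient algorithm for the capacitated single item dynamic lot size problem. *European Journal of Operational Research*, 45(1):15–24, 1990.
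- [Lov73] S. F. Love. Bounded production and inventory models with piecewise concave costs. *Management Science*, 20(3):313–318, 1973.
- [MAS26] E.-M. Mehiri, N. Absi, and E. Suzanne. Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559, 2026.
- [RJHW15] M. J. Retel Helmrich, R. Jans, W. van den Heuvel, and A. P. M. Wagelmans. The economic lot-sizing problem with an emission capacity constraint. *European Journal of Operational Research*, 241(1):50–62, 2015.
- [RS97] R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In *Proceedings of STOC*, pages 475–484, 1997.
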